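# Forgetting Is Not Free: The Memory Cost of Robust Budgeted Routing for LLM-as-a-Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

RACER (Zhang et al., 2026) chooses between a reasoning and a non-reasoning judge under a budget that must hold throughout a KL ball of radius $\delta$. Its router forgets every query, so it must guard against one worst case for accuracy and another for cost. We ask how much memory removes this double payment. Under two nondegeneracy conditions, we prove that the best router with $m$ memory states falls short of a shift-aware oracle by $\Theta(\min\{\sqrt\delta,m^{-2}\})$, for all $m$ and all small $\delta$. We also find the leading constants. Memory is asymptotically useless below $\delta^{-1/4}$ states, and at that scale its value is given by a convex program. Under an explicit sign condition, the coefficient of $m^{-2}$ grows by exactly $\pi^2$ as $m$ crosses the scale $\delta^{-1/2}$. The lower bounds cover every randomized finite automaton, and the upper bounds use one counter that needs no labels.

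## 1. Introduction

Reasoning improves an LLM judge on some queries and wastes tokens on others. Zhang et al. (2026) therefore maximize worst-case accuracy subject to a worst-case cost constraint, taking each worst case separately over a KL ball.

A deployed router meets only one distribution. It pays for both worst cases because it cannot tell which distribution it faces. Budget pacing (Balseiro et al., 2023; Taberner-Miller, 2026) avoids this by adjusting a real-valued price. The gap between these two designs suggests a question:

> *How much must a router remember before it can stop paying for two adversaries?*

Our **contributions** are as follows.

- We determine the optimal loss with $m$ states, $\Theta(\min\{\sqrt\delta,m^{-2}\})$. The best memoryless router loses $\Theta(\sqrt\delta)$, and the usual pacing analysis with $m$ price levels gives $O(1/m)$.
- We obtain sharp constants in three regimes, separated by $m\asymp\delta^{-1/4}$ and $m\asymp\delta^{-1/2}$. The lower bounds assume no queue or buffer structure, and the budget need only hold on average.
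- We attain these constants with a **Price-Adjusting Counter for Efficient Routing (PACER)**. In the two $m^{-2}$ regimes, it tracks a mixture of token overspend and predicted accuracy.

## 2. Does Memory Help a Robust Router?

This section is informal and is not used in the proofs.

A shift of radius $\delta$ moves the mean cost by order $\sqrt\delta$. A memoryless router must hold this much budget in reserve, even on the distribution that is worst for accuracy.

A router with memory can instead spend less after seeing expensive traffic. Shifting the query law by $\theta$ changes the state frequencies of an $m$-state machine by at most order $m\theta$. To cancel the shift, spending must therefore vary across states by order $1/m$. Accuracy is concave in spending, so this variation costs order $1/m^2$. Memory becomes worthwhile when $m^{-2}<\sqrt\delta$.

When $m\sqrt\delta\ll1$, the state frequencies respond almost linearly throughout the ball, and two prices suffice. When $m\sqrt\delta\gg1$, the adversary can saturate that response. The router then needs a full schedule of prices, which costs a further factor $\pi^2$.

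## 3. PACER: Price-Adjusting Counter for Efficient Routing

### 3.1 Notation

A query $z\sim\rho$ is a prompt with two responses, and action $a=1$ selects reasoning. Let $r(z,a)\in[0,1]$ be the probability that judge $a$ is correct on $z$. Costs are $c(z,0)=1$ and $c(z,1)=1+w(z)$, where $0<w_{\min}\le w\le M$. The budget is $C$.

A *rule* $p(z)\in[0,1]$ is a probability of reasoning. Its reward and cost at $z$ are $r_p(z)$ and $c_p(z)$. We reserve $\pi$ for the constant. Define
$$q=\frac{r(\cdot,1)-r(\cdot,0)}{w},\qquad p_\lambda=\mathbb 1\{q>\lambda\},\qquad \bar\lambda=\frac1{w_{\min}},\qquad \mathcal U=\{Q:\mathrm{KL}(Q\|\rho)\le\delta\}.$$
The shift acts on queries, and the label law given $z$ stays fixed. If $z$ determines the label, $\mathcal U$ is also the KL ball over query–label pairs. The designer knows $\rho,r,c,\delta$, but not $Q$.

An *$m$-state router* has an initial state and a time-invariant kernel. Given the current state and query, the kernel draws an action and a next state. Let $J_r(Q)$ and $J_c(Q)$ be its long-run average expected reward and cost on i.i.d. queries from $Q$. Set
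$$V_m=\sup_{m\text{-state routers}}\Big\{\inf_{Q\in\mathcal U}J_r(Q):\ \sup_{Q\in\mathcal U}J_c(Q)\le C\Big\}.$$
Thus $V_1$ is the population RACER problem with an unrestricted policy class. An oracle that is told $Q$ guarantees
$$V^*=\inf_{Q\in\mathcal U}\max_p\{\mathbb E_Qr_p:\ \mathbb E_Qc_p\le C\}.$$
We study the gap $G_m(\delta)=V^*-V_m$. It is nonnegative because the oracle can use any router's time-averaged rule.

### 3.2 Proposed Method: PACER

Throughout, $n=m-1$.

> **Algorithm 1: PACER**
>
> **Input:** for $s=0,\dots,n$, a price $\lambda^{(s)}$, a statistic $Y^{(s)}$ with $|Y^{(s)}|\le L$, and a damping factor $\gamma_s\in(0,1]$.
>
> Start at $s=0$. For each query $z$:
> 1. Reason if and only if $q(z)>\lambda^{(s)}$.
> 2. With probability $\gamma_s|Y^{(s)}(z)|/L$, add $\operatorname{sign}Y^{(s)}(z)$ to $s$, unless this leaves $\{0,\dots,n\}$.

We use two tunings. The *sticky* counter spends almost all its time in its two end states (Appendix A.4). The *tangent* counter spaces its prices along an approximate tangent curve (Appendix A.5).

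## 4. Theoretical Results

We first give the order of the gap and then its constants. All proofs are in Appendix A.

### 4.1 The Memory–Robustness Trade-off

**Assumption 1 (Regular binding budget).** Some $\lambda_0>0$ satisfies $\mathbb E_\rho c_{p_{\lambda_0}}=C$. Near $\lambda_0$, the measure $A\mapsto\mathbb E_\rho[w\mathbb 1\{q\in A\}]$ has a continuous density, with value $f>0$ at $\lambda_0$.

Define the centered cost, reward and net payoff of the nominal optimal rule by
$$X=c_{p_{\lambda_0}}-C,\qquad R=r_{p_{\lambda_0}}-\mathbb E_\rho r_{p_{\lambda_0}},\qquad \ell=R-\lambda_0X.$$
Norms are taken under $\rho$, and $\sigma=\|\ell\|_2$.

**Assumption 2 (Distinct failure modes).** $X$ and $R$ are linearly independent in $L^2(\rho)$.

Assumption 1 makes the accuracy–cost frontier curved at the budget. Assumption 2 says that a shift can move cost and accuracy separately.

**Theorem 4.1 (Order of the gap).** *Under Assumptions 1 and 2, there are $\delta_0,k_1,k_2>0$ such that, for all $0<\delta\le\delta_0$ and $m\ge1$,*
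$$k_1\min\{\sqrt\delta,m^{-2}\}\le G_m(\delta)\le k_2\min\{\sqrt\delta,m^{-2}\}.$$

### 4.2 Sharp Constants

For $\kappa>0$, define
$$\Gamma(\kappa)=\inf_{Y}\Big\{\|R-\lambda_0Y\|_2+\lambda_0\|X-Y\|_2-\sigma+\frac{\|Y\|_1^2}{2f\kappa}\Big\},$$
where $Y$ ranges over bounded functions with $\mathbb E_\rho Y=0$. Put $\Gamma(0)=\|R\|_2+\lambda_0\|X\|_2-\sigma$. Also define
$$Y_t=(1-t)X+tR/\lambda_0,\qquad D=\min_{t\in[0,1]}\|Y_t\|_1,\qquad D_{\mathbb R}=\min_{t\in\mathbb R}\|Y_t\|_1 .$$
Assumption 2 gives $0<D_{\mathbb R}\le D$.

**Theorem 4.2 (Three regimes).** *Suppose Assumptions 1 and 2 hold. Let $\delta\to0$, with $n=m-1$ depending on $\delta$.*

*(a) If $n^2\sqrt{2\delta}\to\kappa\in[0,\infty)$, then $\Gamma(\kappa)>0$ and*
$$G_m(\delta)\sim\Gamma(\kappa)\sqrt{2\delta}.$$

*(b) If $n^2\sqrt\delta\to\infty$ and $n^2\delta\to0$, then*
$$G_m(\delta)\sim\frac{D^2}{2fn^2}.$$

*(c) If $n^2\delta\to\infty$, then*
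$$\frac{\pi^2D_{\mathbb R}^2-o(1)}{2fn^2}\le G_m(\delta)\le\frac{\pi^2D^2+o(1)}{2fn^2}.$$

By convexity of $t\mapsto\|Y_t\|_1$, the bounds in (c) coincide whenever
$$\mathbb E_\rho[\ell\operatorname{sign}X]\le0\le\mathbb E_\rho[\ell\operatorname{sign}R].$$
In words, over-budget queries tend to have low net payoff, and queries with above-average accuracy tend to have high net payoff.

The constant $\Gamma(0)$ is the price of RACER's second adversary. It is the slack in a triangle inequality. Memory lets the router subtract a control variate $Y$ from its cost, at a price $\|Y\|_1^2/(2fn^2)$. The slack vanishes on the segment $\{Y_t:0\le t\le1\}$, and $D$ selects the cheapest point of that segment.

The upper bound in (c) also survives drift.

**Proposition 4.3 (Drifting queries).** *Suppose Assumptions 1 and 2 hold, $\delta\to0$ and $n\to\infty$. Allow the conditional law of each query, given the past, to be any member of $\mathcal U$. For every horizon $T$, a tangent counter with at most $n+1$ states has expected total cost at most $CT+O(n)$ and expected total reward at least*
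$$T\Big(V^*-\frac{\pi^2D^2+o(1)}{2fn^2}\Big)-O(n).$$

## 5. A Worked Example

Let the difficulty $z$ be uniform on $[0,1]$. Suppose reasoning doubles the cost and halves the error:
$$r(z,0)=1-z/2,\qquad r(z,1)=1-z/4,\qquad w=1,\qquad C=3/2.$$
Then $\lambda_0=1/8$ and $f=4$. The statistic $Y_t$ equals $-\frac12+t(\frac74-4z)$ for $z<\frac12$ and $\frac12+t(\frac34-2z)$ for $z>\frac12$. Integration gives
$$\|Y_t\|_1=\frac{51t-36+12/t}{64}\qquad(2/5\le t\le1).$$
By convexity, the global minimizer is $t=2/\sqrt{17}$, so $D=D_{\mathbb R}=3(\sqrt{17}-3)/16$.

| Number of states | Leading term of $G_m(\delta)$, rounded |
|---|---|
| $m\ll\delta^{-1/4}$, including RACER | $0.0178\sqrt{2\delta}$ |
| $\delta^{-1/4}\ll m\ll\delta^{-1/2}$ | $0.00554/m^2$ |
| $m\gg\delta^{-1/2}$ | $0.0547/m^2$ |

Counting tokens alone corresponds to $t=0$, where $\|Y_0\|_1=1/2$. This would make the tangent counter's loss bound about $5.6$ times larger.

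## 6. Related Work

**Robust routing and pacing.** The two-adversary objective is that of Zhang et al. (2026), whose policies are memoryless. Online price updates appear in resource allocation (Balseiro et al., 2023) and LLM routing (Taberner-Miller, 2026; Qin et al., 2026). The bits in Qin et al. quantize response lengths and do not limit the router's memory. Our potential argument follows the drift-plus-penalty pattern (Neely, 2010).

**Static and adjustable robustness.** The distinction between $V_1$ and $V^*$ comes from adjustable robust optimization (Ben-Tal et al., 2004). Bertsimas et al. (2023) bound such gaps under coupled uncertainty. The first-order expansion of a KL worst case is due to Lam (2016). We are not aware of an earlier characterization of the values between $V_1$ and $V^*$ in terms of memory.

**Finite-memory inference.** Sticky end states are an idea of Hellman and Cover (1970). Leighton and Rivest (1986) used the Markov chain tree theorem to show that estimating a Bernoulli parameter with $m$ states has minimax squared error $\Theta(1/m)$; see Berg et al. (2023) for a survey. Their work is the closest to our lower bounds, and Lemma A.4 adapts their representation to general queries.

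**Inverse-square laws.** Berry and Gallager (2002) proved an inverse-square power–delay bound for queues, and Ata et al. (2005) solved Brownian drift control on an interval. In those models the state is a physical backlog with prescribed dynamics, whereas our router may store anything. The constant $\pi^2$ comes from the least Fisher information on an interval (Bickel, 1981). A similar gap between local and global bounds occurs in quantum phase estimation (Górecki et al., 2020).

## 7. Conclusion and Limitation

The threshold for removing the cost of RACER's second adversary is about $\frac14\log_2(1/\delta)$ bits of memory. Beyond it, the loss decays as the inverse square of the number of states, and no automaton does better.

The results concern small query shifts, known conditional accuracies and costs, and free randomness. They do not cover label shift or estimation error. The sticky counter mixes slowly, so its guarantee is a long-run one. We determine the order but not the exact constant in two cases: when $m\asymp\delta^{-1/2}$, and in regime (c) when $D_{\mathbb R}<D$.

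## Appendix A. Theoretical Analysis

Section A.1 describes the worst-case law and the dual of $\Gamma$. Sections A.2 and A.3 prove the lower bounds, and Sections A.4 and A.5 prove the upper bounds.

Throughout, $\delta$ is small and limits are taken as $\delta\to0$. Constants $K$ may depend on the instance and on fixed auxiliary choices, but not on $\delta$, $n$, $Q$ or the router. We write $\operatorname{osc}=\operatorname{ess\,sup}-\operatorname{ess\,inf}$ and $x_\pm=\max(\pm x,0)$.

### A.1 Preliminaries

Let
$$u_\lambda=r_{p_\lambda}-\lambda(c_{p_\lambda}-C)=\max_a\{r(\cdot,a)-\lambda(c(\cdot,a)-C)\}.$$
Assumption 1 implies $C>1$ and $\lambda_0<\bar\lambda$. Lagrangian duality for each $Q$ gives
$$V^*=\min_{0\le\lambda\le\bar\lambda}\ \inf_{Q\in\mathcal U}\mathbb E_Qu_\lambda .$$
Fix a minimizer $\lambda_*$ and set
$$X_*=c_{p_{\lambda_*}}-C,\qquad R_*=r_{p_{\lambda_*}}-V^*,\qquad \ell_*=R_*-\lambda_*X_*=u_{\lambda_*}-V^*.$$

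**Lemma A.1 (Worst-case law).** *There is $\tau\sim\sigma/\sqrt{2\delta}$ such that $dQ_*/d\rho=e^{\delta-\ell_*/\tau}$ defines a probability law. Its expectation $\mathbb E_*$ satisfies $\mathbb E_*X_*=\mathbb E_*R_*=0$, and*
$$Q\in\mathcal U\iff\tau\,\mathrm{KL}(Q\|Q_*)\le\mathbb E_Q\ell_*.\tag{1}$$
*Moreover, $\lambda_*\to\lambda_0$, $dQ_*/d\rho\to1$ uniformly, and $(X_*,R_*)\to(X,R)$ boundedly and almost surely.*

*Proof.* By Pinsker's inequality, $\inf_Q\mathbb E_Qu_\lambda\to\mathbb E_\rho u_\lambda$ uniformly on $[0,\bar\lambda]$. The limit is convex with right derivative $C-\mathbb E_\rho c_{p_\lambda}$, so its unique minimizer is $\lambda_0$. This gives the convergence of $\lambda_*$, $X_*$ and $R_*$.

The law proportional to $e^{-\beta u_{\lambda_*}}\rho$ has divergence $\frac12\beta^2\operatorname{Var}_\rho(u_{\lambda_*})+O(\beta^3)$ from $\rho$. Choose $\beta=1/\tau\sim\sqrt{2\delta}/\sigma$ to make this equal to $\delta$, and call the law $Q_*$. Then
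$$\mathrm{KL}(Q\|\rho)=\mathrm{KL}(Q\|Q_*)+\delta-(\mathbb E_Qu_{\lambda_*}-\mathbb E_*u_{\lambda_*})/\tau .$$
Hence $Q_*$ minimizes $\mathbb E_Qu_{\lambda_*}$ over $\mathcal U$. So $\mathbb E_*\ell_*=0$, and both (1) and the density formula follow.

Finally, $\mathbb E_*u_\lambda\ge V^*$ on $[0,\bar\lambda]$, with equality at the interior point $\lambda_*$. The derivative there is $-\mathbb E_*X_*$, which must vanish. ∎

For a rule $p$, define its extra cost $d=(p-p_{\lambda_*})w$ and its misrouting loss $j=(\lambda_*-q)d\ge0$. Then
$$c_p-C=X_*+d,\qquad r_p-V^*=R_*+\lambda_*d-j.\tag{2}$$
Write $x=\mathbb E_*d$ and $e=\mathbb E_*j$. Also put
$$F(h)=\mathbb E_*[c_{p_{\lambda_*}}-c_{p_{\lambda_*+h}}],\qquad B_h=u_{\lambda_*+h}-u_{\lambda_*}+hX_*\in[0,M|h|].$$

**Lemma A.2 (Curvature).** *As $(h,\delta)\to0$, we have $F(h)=(f+o(1))h$ and $\mathbb E_*B_h=(f/2+o(1))h^2$. Every rule satisfies*
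$$e\ge-hx-\mathbb E_*B_h\quad\text{for all }h,\qquad \mathbb E_*|d|\le K\sqrt e.\tag{3}$$
*For $p=p_{\lambda_*+h}$, we have $x=-F(h)$ and the first inequality is an equality.*

*Proof.* The expansions follow from Assumption 1, Lemma A.1 and $\mathbb E_*B_h=\int_0^hF$. For the first inequality, substitute (2) into $r_p-(\lambda_*+h)(c_p-C)\le u_{\lambda_*+h}$.

For small $h\ge0$, the pointwise bound $j\ge h|d|-hw\mathbb 1\{|q-\lambda_*|\le h\}$ gives $e\ge h\mathbb E_*|d|-Kh^2$. Take $h$ to be a small fixed multiple of $\mathbb E_*|d|\le M$. ∎

**Lemma A.3 (Dual form of $\Gamma$).** *For $\kappa\ge0$,*
$$\Gamma(\kappa)=\sup_{g_R,g_C}\Big\{\mathbb E_\rho[g_RR]-\lambda_0\mathbb E_\rho[g_CX]-\sigma-\frac{\kappa f\lambda_0^2}{8}\operatorname{osc}(g_R-g_C)^2\Big\}>0,$$
*where $g_R,g_C$ are bounded, have mean zero, and have $L^2$ norm less than $1$.*

*Proof.* The formula for $\kappa=0$ is immediate. For $\kappa>0$, write the two $L^2$ terms of $\Gamma$ as maxima of $\mathbb E_\rho[g_R(R-\lambda_0Y)]$ and $\lambda_0\mathbb E_\rho[g_C(Y-X)]$ over the mean-zero unit ball. That ball is weakly compact. The objective is affine in $(g_R,g_C)$ and convex in $Y$, so Sion's minimax theorem exchanges the infimum and the maximum.

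Among mean-zero $Y$ with $\|Y\|_1=y$, the supremum of $\mathbb E_\rho[(g_R-g_C)Y]$ is $\frac y2\operatorname{osc}(g_R-g_C)$. Minimizing over $y\ge0$ gives the formula over the closed ball.

To pass to the stated class, clip both functions at the same large level, recenter, and shrink slightly. This does not increase the oscillation, because the clipped difference lies between $0$ and the mean-zero function $g_R-g_C$.

For positivity, let $X_\perp\ne0$ be the component of $X$ orthogonal to $\ell$. In the closed ball, take $g_R=\ell/\sigma$, and let $g_C$ be $\ell/\sigma-sX_\perp$ scaled to unit norm. The objective is $\lambda_0s\|X_\perp\|_2^2+O(s^2)$, which is positive for small $s>0$. ∎

### A.2 What an $m$-State Router Can Detect

We use the Markov chain tree theorem (Leighton and Rivest, 1986) in the following form. Suppose a chain on $m$ states has $k$ closed irreducible classes. Consider spanning forests with $k$ trees, with edges directed toward the roots. Weight each forest by the product of its transition probabilities. Then the expected long-run frequency of $s$, starting from $s_0$, is the weighted fraction of forests in which the tree containing $s_0$ has root $s$.

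**Lemma A.4 (An automaton acts like $m-1$ samples).** *For each $m$-state router there are an integer $N\le n$ and jointly distributed variables $S,Z_1,\dots,Z_N$, with each $Z_i$ having a law absolutely continuous with respect to $\rho$, such that the following holds. If $\mathbb E_*\phi=0$ and $\|\phi\|_\infty<1$, the long-run frequency of state $s$ under $(1+\phi)Q_*$ is $\mathbb E[W_\phi\mathbb 1\{S=s\}]$, where*
$$W_\phi=\frac{\prod_i(1+\phi(Z_i))}{\mathbb E\prod_i(1+\phi(Z_i))}.$$

*Proof.* Let $P(s,s'\mid z)$ be the state transition kernel. All the laws $(1+\phi)Q_*$ induce the same transition graph, and hence the same $k$.

Draw a forest with probability proportional to its weight under $Q_*$. Let $S$ be the root of the tree containing the initial state. For each of the $N=m-k$ edges $(s,s')$, independently draw a query from the law proportional to $P(s,s'\mid z)Q_*(dz)$.

Given the forest, the mean of $\prod_i(1+\phi(Z_i))$ is the ratio of its weights under $(1+\phi)Q_*$ and $Q_*$. The tree theorem gives the claim. ∎

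Now fix a feasible router with worst-case reward $V^*-\varepsilon$. In proving lower bounds we may assume $\varepsilon\to0$. Let $d_s,j_s,x_s,e_s$ refer to its rule in state $s$.

Apply (2) under $Q_*$. Feasibility gives $\mathbb Ex_S\le0$, and the reward guarantee then gives $\mathbb Ee_S\le\varepsilon$. By (3) and Jensen's inequality,
$$\mathbb E|x_S|\le\mathbb E\big[\mathbb E_*|d_S|\big]\le K\sqrt\varepsilon .\tag{4}$$

Call a sequence $\phi$ *admissible* if $(1+\phi)Q_*\in\mathcal U$, $\|\phi\|_\infty\to0$ and $n\|\phi\|_\infty=O(1)$. Then $W_\phi\le K$. Apply (2) under $(1+\phi)Q_*$, and bound the terms $\mathbb E[W_\phi\mathbb E_*(\phi d_S)]$ using (4). The cost and reward guarantees become
$$\mathbb E[W_\phi x_S]\le-\mathbb E_*[\phi X_*]+K\|\phi\|_\infty\sqrt\varepsilon,\tag{5}$$
$$\lambda_*\mathbb E[W_\phi x_S]\ge-\mathbb E_*[\phi R_*]-\varepsilon+(1-\|\phi\|_\infty)\mathbb E[W_\phi e_S]-K\|\phi\|_\infty\sqrt\varepsilon.\tag{6}$$
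Finally, for any random variable $H$ on this space with $\|H\|_\infty\to0$, Lemma A.2 gives
$$\mathbb Ee_S\ge-\mathbb E[Hx_S]-(f/2+o(1))\,\mathbb EH^2.\tag{7}$$

### A.3 Proof of the Lower Bounds (Theorem 4.2)

**Step 1.** We compare a reward adversary $\phi$ with a cost adversary $\phi'$.

Suppose both are admissible and $n(\|\phi\|_\infty+\|\phi'\|_\infty)\to0$. Then $W_\phi,W_{\phi'}\to1$ uniformly. Pointwise and uniformly,
$$\log(1+\phi')-\log(1+\phi)=(1+o(1))(\phi'-\phi).$$
Since $\phi'-\phi$ has mean zero, the ratio $W_{\phi'}/W_\phi$ lies in an interval of length at most $(1+o(1))\,n\operatorname{osc}(\phi-\phi')$. This ratio has mean $1$ under the probability weighted by $W_\phi$. A variance is at most a quarter of the squared range, so
$$\mathbb E(W_{\phi'}-W_\phi)^2\le(1/4+o(1))\,n^2\operatorname{osc}(\phi-\phi')^2.$$

Let $\vartheta=(1-\|\phi\|_\infty)\operatorname{ess\,inf}W_\phi$, which tends to $1$. Combine (6) for $\phi$ with (5) for $\phi'$, and apply (7) with $H=\lambda_*(W_{\phi'}-W_\phi)/\vartheta$. We obtain
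$$\varepsilon\ge\lambda_*\mathbb E_*[\phi'X_*]-\mathbb E_*[\phi R_*]-\frac{f\lambda_0^2+o(1)}8\,n^2\operatorname{osc}(\phi-\phi')^2-o(\|\phi\|_\infty+\|\phi'\|_\infty).\tag{8}$$

**Step 2.** We treat regime (a).

Fix $g_R,g_C$ as in Lemma A.3, and take
$$\phi=\frac{\ell_*-\sigma(g_R-\mathbb E_*g_R)}\tau,\qquad\phi'=\frac{\ell_*-\sigma(g_C-\mathbb E_*g_C)}\tau.$$
The divergence of $(1+\phi)Q_*$ from $Q_*$ is $(\frac12+o(1))\mathbb E_*\phi^2$. The slack in (1), multiplied by $\tau$, therefore tends to $\sigma^2(1-\|g_R\|_2^2)/2>0$. The same argument applies to $\phi'$.

Since $n/\tau\to0$, Step 1 applies. Divide (8) by $\sigma/\tau\sim\sqrt{2\delta}$. The right side tends to the objective in Lemma A.3. Hence $\liminf\varepsilon/\sqrt{2\delta}\ge\Gamma(\kappa)$.

**Step 3.** We prove the lower bound in (b), assuming only $n^2\sqrt\delta\to\infty$.

Apply the minimax theorem to $D=\min_{t\in[0,1]}\max_{|\psi|\le1}\mathbb E_\rho[\psi Y_t]$. It gives $\psi$ with $|\psi|\le1$ and
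$$\lambda_0D=\min\{\lambda_0\mathbb E_\rho[\psi X],\mathbb E_\rho[\psi R]\}=\lambda_0\mathbb E_\rho[\psi X]-(\mathbb E_\rho[\psi\ell])_-.$$
Fix $\eta>0$ and put
$$\theta=\frac D{f\lambda_0n^2},\qquad\phi=\theta\,\frac{(\mathbb E_\rho[\psi\ell])_-+\eta}{\sigma^2}\,\ell_*,\qquad\phi'=\phi+\theta(\psi-\mathbb E_*\psi).$$
For both laws, the right side of (1) is at least $(\eta-o(1))\theta$, while the left side is $O(\tau\theta^2)=o(\theta)$. So Step 1 applies. Since $\operatorname{osc}(\phi-\phi')\le2\theta$, inequality (8) gives
$$\varepsilon\ge\theta(\lambda_0D-\eta)-\tfrac12f\lambda_0^2n^2\theta^2-o(\theta).$$
Letting $\eta\downarrow0$ yields $\liminf n^2\varepsilon\ge D^2/(2f)$.

**Step 4.** We treat regime (c), where $\tau/n\to0$. We may assume $\varepsilon=O(n^{-2})$.

The number $D_{\mathbb R}$ is the $L^1$ distance from $X$ to the span of $\ell$. By Hahn–Banach, there is $\psi$ with
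$$|\psi|\le1,\qquad\mathbb E_\rho[\psi\ell]=0,\qquad\mathbb E_\rho[\psi X]=D_{\mathbb R}.$$
Let $\psi_*$ be the component of $\psi$ orthogonal to $1$ and $\ell_*$ in $L^2(Q_*)$. Then $\mathbb E_*\psi_*^2\le1$, and $\psi_*\to\psi-\mathbb E_\rho\psi$ uniformly.

For fixed $\nu\in\mathbb R$, put
$$\phi=\frac\nu n\psi_*+\beta\ell_*,\qquad\beta=\frac{2\nu^2\tau}{\sigma^2n^2}.$$
Both $\tau\beta$ and $n\beta$ tend to zero. Since KL divergence is at most $\chi^2$ divergence, eventually
$$\tau\,\mathrm{KL}((1+\phi)Q_*\|Q_*)\le\frac{\tau\nu^2}{n^2}+\tau\beta^2\mathbb E_*\ell_*^2\le\beta\,\mathbb E_*\ell_*^2=\mathbb E_*[\phi\ell_*].$$
So $\phi$ is admissible. We have $n\mathbb E_*[\phi X_*]\to\nu D_{\mathbb R}$ and $n\mathbb E_*[\phi R_*]\to\lambda_0\nu D_{\mathbb R}$. Together, (5) and (6) force
$$n\,\mathbb E[W_\phi x_S]\to-\nu D_{\mathbb R}.$$

Let $\xi=n^{-1}\sum_i\psi(Z_i)\in[-1,1]$. Then $W_\phi=(1+o(1))e^{\nu\xi}/\mathbb Ee^{\nu\xi}$ uniformly, and $n\mathbb E|x_S|=O(1)$ by (4). Therefore
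$$\mathbb E\big[nx_S\,g(\xi)+D_{\mathbb R}\,g'(\xi)\big]\to0\tag{9}$$
for every $g(\xi)=e^{\nu\xi}$. These functionals of $g$ are uniformly bounded on $C^1[-1,1]$, where the exponentials span a dense subspace. So (9) holds for every $g\in C^1[-1,1]$.

Taking $H=g(\xi)/n$ in (7) gives
$$n^2\varepsilon\ge\mathbb E\big[D_{\mathbb R}g'(\xi)-\tfrac f2g(\xi)^2\big]-o(1).$$
Choose $g(\xi)=(2\omega D_{\mathbb R}/f)\tan(\omega\xi)$ with $0<\omega<\pi/2$. The bracket is identically $2\omega^2D_{\mathbb R}^2/f$. Letting $\omega\uparrow\pi/2$ proves the bound. ∎

### A.4 The Sticky Counter (Upper Bounds in (a) and (b))

For $Q\in\mathcal U$, write $k=\mathrm{KL}(Q\|Q_*)$. By (1) and Pinsker's inequality, $\tau k\le\mathbb E_Q\ell_*\le K\sqrt k$. Hence $k=O(\delta)$. Error terms below are uniform in $Q$.

**Step 1.** We compute the counter's cost and reward when $n\to\infty$ and $n/\tau\to0$.

Let $Y_*$ satisfy $\mathbb E_*Y_*=0$ and converge boundedly and almost surely to some $Y\ne0$. Put $v=\mathbb E_*(Y_*)_+$, so that $v\to\|Y\|_1/2$. Let $b=O(n^{-2})$ be a margin.

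Use the statistic $Y_*$ in every state. Interior states have price $\lambda_*$ and $\gamma_s=1$. The end states have $\gamma_0=\gamma_n=n^{-4}$ and prices $\lambda_*+h_0$ and $\lambda_*+h_n$, where
$$F(h_0)=b-2v/n,\qquad F(h_n)=b+2v/n.$$
By Lemma A.2, both $e_0$ and $e_n$ equal $(1+o(1))\|Y\|_1^2/(2fn^2)$.

Let $\varrho=\mathbb E_Q(Y_*)_+/\mathbb E_Q(Y_*)_-$. The numerator and denominator are both $v+O(\sqrt k)$, so $\log\varrho=\mathbb E_QY_*/v+O(k)$.

By detailed balance, the stationary law $\mu$ is proportional to $\varrho^s$ in the interior and to $n^4\varrho^s$ at the ends. The interior therefore has mass at most $n^{-3}$. Using $|\tanh y-y|\le y^2$,
$$\sum_s\mu_sx_s=-b-\frac{2v}n\tanh\Big(\frac n2\log\varrho\Big)+O(n^{-3})=-b-\mathbb E_QY_*+O(nk+n^{-3}).$$

Since $\int(\sqrt{dQ}-\sqrt{dQ_*})^2\le k$, Cauchy–Schwarz gives, for every set $A$,
$$\int_A|dQ-dQ_*|\le2\sqrt{kQ_*(A)}+k.\tag{10}$$
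Each $d_s$ and $j_s$ is bounded and vanishes outside a set of $Q_*$-measure $O(1/n)$. Replacing $Q_*$ by $Q$ thus changes their means by $O(\sqrt{k/n}+k)$.

Now $nk=o(\tau k)$ and $\sqrt{k/n}\le\sqrt{n/\tau}\,(\tau k+n^{-2})$. Substituting into (2) gives
$$J_c(Q)-C=\mathbb E_Q[X_*-Y_*]-b+o(\tau k+n^{-2}),\tag{11}$$
$$J_r(Q)-V^*=\mathbb E_Q[R_*-\lambda_*Y_*]-\lambda_*b-\frac{\|Y\|_1^2}{2fn^2}+o(\tau k+n^{-2}).\tag{12}$$

**Step 2.** We treat regime (b).

Fix $t\in(0,1)$ and $\eta>0$. Take $Y_*=X_*+t\ell_*/\lambda_*$ and $b=\eta/n^2$. By (1),
$$\mathbb E_Q[X_*-Y_*]\le-t\tau k/\lambda_*,\qquad\mathbb E_Q[R_*-\lambda_*Y_*]\ge(1-t)\tau k.$$
These terms absorb the $o(\tau k)$ errors. The router is therefore eventually feasible, and
$$n^2G_m\le\|Y_t\|_1^2/(2f)+\lambda_0\eta+o(1).$$
Take the infimum over $t$ and $\eta$.

**Step 3.** We treat regime (a).

Suppose $\mathbb E_*g_*=0$ and $g_*\to g$ boundedly and almost surely. We claim that
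$$\sup_{Q\in\mathcal U}\mathbb E_Qg_*\le\sqrt{2\delta}\,\big(\|g\|_2+\mathbb E_\rho[g\ell]/\sigma+o(1)\big).\tag{13}$$
Indeed, Lemma A.1 gives $\mathbb E_\rho g_*=\mathbb E_*[g_*\ell_*]/\tau+O(\delta)$. The variational formula for KL divergence gives, for small $\theta>0$,
$$\mathbb E_Qg_*-\mathbb E_\rho g_*\le\delta/\theta+\tfrac\theta2\operatorname{Var}_\rho g_*+O(\theta^2).$$
Taking $\theta=\sqrt{2\delta}/s$ for any fixed $s>\|g\|_2$ proves (13).

Let $\kappa>0$. Fix a bounded mean-zero $Y\ne0$ and $\eta>0$. Take $Y_*=Y-\mathbb E_*Y$ and
$$b=\sqrt{2\delta}\,\big(\|X-Y\|_2+\mathbb E_\rho[(X-Y)\ell]/\sigma+\eta\big).$$
Here $n^{-2}\sim\sqrt{2\delta}/\kappa$, so Step 1 applies with errors $o(\sqrt\delta)$. By (11) and (13), the router is eventually feasible.

Apply (13) to $\lambda_*Y_*-R_*$ in (12). The two inner products with $\ell$ sum to $\mathbb E_\rho[(\lambda_0X-R)\ell]/\sigma=-\sigma$. Hence
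$$\frac{G_m}{\sqrt{2\delta}}\le\|R-\lambda_0Y\|_2+\lambda_0\|X-Y\|_2-\sigma+\frac{\|Y\|_1^2}{2f\kappa}+\lambda_0\eta+o(1).$$
The infimum over $Y\neq0$ and $\eta$ is $\Gamma(\kappa)$.

For $\kappa=0$, take $Y=0$ in the definition of $b$, and use the single price $\lambda_*+h$ with $F(h)=b$. Its misrouting loss is $O(\delta)$, and the errors from (10) are $O(\delta^{3/4})$. Then (2) and (13) give feasibility and $G_m/\sqrt{2\delta}\le\Gamma(0)+\lambda_0\eta+o(1)$. ∎

### A.5 The Tangent Counter (Proposition 4.3 and the Upper Bound in (c))

We assume only $\delta\to0$ and $n\to\infty$.

**Step 1.** We define the counter.

Fix $t\in[0,1)$ and $\eta\in(0,f)$. Put
$$f'=f-\eta,\qquad v'=\tfrac12\|Y_t\|_1+\eta,\qquad\varepsilon=\frac{2\pi^2(1+2\eta)^2v'^2}{f'n^2}.$$
Let $\bar h>0$ be a small constant, specified below. At price $\lambda_*+h$, use no damping and the statistic
$$Y^h=c_{p_{\lambda_*+h}}-C+\alpha_h\ell_*,\qquad\alpha_h=(t/\lambda_*)\mathbb 1\{|h|\le\bar h\}.$$
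These statistics share a bound $L$ that depends only on the instance.

Note that $\mathbb E_*(Y^h)_+\le\frac12\|Y_t\|_1+|F(h)|+o(1)$ for $|h|\le\bar h$. By Lemma A.2, we can fix $\bar h\le\eta v'/f'$ so that, for small $\delta$ and all $|h|\le\bar h$,
$$0<\lambda_*+h<\bar\lambda,\quad(\lambda_*+h)\alpha_h\le\tfrac{1+t}2,\quad\mathbb E_*B_h\ge(f-\tfrac\eta2)\tfrac{h^2}2,\quad\mathbb E_*(Y^h)_+\le v'-\tfrac\eta2.\tag{14}$$
Define
$$\Delta(h)=\begin{cases}(\varepsilon+f'h^2/2)/v',&|h|\le\bar h,\\ f'\bar h^2/(2L),&|h|>\bar h.\end{cases}$$
Start from $\lambda^{(0)}=0$, and set $\lambda^{(s+1)}=\min\{\bar\lambda,\lambda^{(s)}+\Delta(\lambda^{(s)}-\lambda_*)\}$ until $\bar\lambda$ is reached.

**Step 2.** We count the states.

Only $O(1)$ steps are not contained in $[\lambda_*-\bar h,\lambda_*+\bar h]$. On that interval $|\Delta'|\le\eta$, so each step inside it contributes at least $1/(1+\eta)$ to
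$$\int_{\mathbb R}\frac{v'\,dh}{\varepsilon+f'h^2/2}=\pi v'\sqrt{\frac2{f'\varepsilon}}=\frac n{1+2\eta}.$$
Hence there are eventually at most $n$ steps, and at most $n+1$ states.

**Step 3.** We verify the budget.

At the top price the router never reasons, and its statistic is $1-C<0$. So no upward move is ever blocked. In every state, the expected increment of $Ls$ is at least $\mathbb E_QY^h$, where $Q\in\mathcal U$ is the conditional law of the current query.

By (1), $\mathbb E_Q\ell_*\ge0$, so $\mathbb E_QY^h$ is at least the expected overspend. Telescoping bounds the expected total cost by $CT+Ln$.

**Step 4.** We bound the reward.

Let $\Psi(s)=L\sum_{i\le s}\lambda^{(i)}$. In state $s$, write $h=\lambda^{(s)}-\lambda_*$ and $\Delta_s=\lambda^{(s+1)}-\lambda^{(s)}$, with $\Delta_s=0$ at the top. Given the query, the expected increment of $\Psi$ is
$$\lambda^{(s)}Y^h+\Delta_s(Y^h)_+.$$
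This also holds at $s=0$, because $\lambda^{(0)}=0$. By the definition of $B_h$,
$$r_{p_{\lambda^{(s)}}}-V^*=(1-\lambda^{(s)}\alpha_h)\ell_*-hX_*+B_h+\lambda^{(s)}Y^h.$$

Subtract the increment of $\Psi$ and take the expectation under $Q$. By (1), (14) and Pinsker's inequality, the result is at least
$$\tfrac{1-t}2\tau k-K(|h|+\Delta_s)\sqrt k+\mathbb E_*B_h-\Delta_s\mathbb E_*(Y^h)_+,$$
where $k=\mathrm{KL}(Q\|Q_*)$. Minimizing over $k\ge0$ leaves at least
$$\mathbb E_*B_h-\Delta_s\mathbb E_*(Y^h)_+-K(h^2+\Delta_s^2)/\tau.\tag{15}$$

Recall that $\tau\to\infty$, while $|h|$ and $\Delta_s$ are at most $\bar\lambda$. For small $\delta$ there are two cases.

- If $|h|\le\bar h$, then (14) shows that (15) is at least $f'h^2/2-v'\Delta_s\ge-\varepsilon$.
- If $|h|>\bar h$, then convexity of $h\mapsto\mathbb E_*B_h$ gives $\mathbb E_*B_h\ge(f-\eta/2)\bar h^2/2$. So (15) is at least $f'\bar h^2/2-L\Delta_s\ge0$.

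Telescoping shows that the expected total reward is at least $T(V^*-\varepsilon)-L\bar\lambda n$. As $\eta\downarrow0$, we have $n^2\varepsilon\to\pi^2\|Y_t\|_1^2/(2f)$. Taking the infimum over $t\in[0,1)$ proves Proposition 4.3. Letting $T\to\infty$ gives the upper bound in (c). ∎

### A.6 Proof of Theorem 4.1

If the theorem fails, there is a sequence with $\delta\to0$ along which $G_m/\min\{\sqrt\delta,m^{-2}\}$ tends to $0$ or $\infty$. Pass to a subsequence with $n^2\sqrt{2\delta}\to\kappa\in[0,\infty]$.

If $\kappa<\infty$, the minimum is of order $\sqrt\delta$, and Theorem 4.2(a) gives a contradiction.

If $\kappa=\infty$, the minimum is eventually $m^{-2}$. Step 3 of Section A.3 and Section A.5 then give
$$\frac{D^2}{2f}-o(1)\le n^2G_m\le\frac{\pi^2D^2}{2f}+o(1),$$
which is again a contradiction. ∎
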